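# Chance-Constrained Supply Deployment without Transshipment: An Approximation Scheme Whose Exponent Does Not Depend on the Number of Demand Points

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the least-cost deployment of a divisible supply, without transshipment, subject to a joint chance constraint. Suppose that each demand point has at most $\Delta$ suppliers, and that a unit of reserve that can reach every demand point costs at most $\lambda$ times the cheapest unit of stock. We show that at accuracy $1+\varepsilon$ the problem has effective dimension $m=O(\lambda\log(1+\Delta)/\varepsilon^2)$, whatever the number of demand points. If at most $k$ scenarios may be left unserved, a $(1+\varepsilon)$-optimal plan that meets the chance constraint exactly is found in time $\binom{k+m}{k}$ times a polynomial. For $\lambda,\Delta\ge2$ and small $\varepsilon$, the exponent of $k$ has the optimal order under the randomized Gap Exponential Time Hypothesis. In the same range, when the distribution is unknown, $\Theta(m/\alpha)$ samples are necessary and sufficient to come within a factor $1+\varepsilon$ of a given budget and a factor 2 of an attainable risk $\alpha\le1/8$. The algorithms extend to covering linear programs with random coefficients. For fixed $k$ and a fixed cost ratio, they give a polynomial-time approximation scheme for the two-period model of Kress, Penn and Polukarov without transshipment.

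**Keywords:** chance constraints; recourse; approximation scheme; sample complexity; military logistics

## 1. INTRODUCTION

We consider the problem of placing supplies in a logistics network so that all demands are met with a prescribed probability. The demands are described by scenarios and may be correlated arbitrarily. Our main finding is that the difficulty of this problem is governed by the price of a reserve, rather than by the size of the network.

Kress, Penn and Polukarov [12] studied the case where each of $n$ demand points relies on its own stockpile, and named it the *minmax multidimensional knapsack problem* (MKP). Their algorithm examines $O(n^k)$, or alternatively $O(k^n)$, candidates, where $k$ bounds the number of discarded scenarios. They also decomposed a two-period model with a depot into a series of MKPs. The decomposition depends on free transshipment, and they proposed the model without transshipment for further research.

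The MKP is strongly NP-hard [17]. It contains the minimum $k$-union problem, for which a polynomial approximation ratio is conjectured to be unavoidable [7]. Enumeration methods for programs with few violated constraints are exponential in the number of variables [18]. For covering programs with equiprobable scenarios, linear programming gives the ratio $k+1$ [1, 10], and constant ratios are available if the allowed risk is multiplied by a constant [21]. Shmoys and Swamy [19] obtained an approximation scheme for *expected* cost when recourse costs at most $\lambda$ times the first-stage price. Its probabilistically constrained counterpart [20] relaxes both the budget and the probability. The standard sample sizes for chance constraints grow linearly with the number of variables [5, 16].

Let $\Delta$ bound the number of suppliers of a demand point, let $\lambda$ be the relative price of a reserve, and for $0<\varepsilon\le1$ put

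$$m=\left\lceil 144\,\lambda\ln(1+\Delta)/\varepsilon^2\right\rceil. \tag{1}$$

For divisible supplies we prove the following.

- A feasible plan of cost at most $1+\varepsilon$ times the optimum is found in time $\binom{k+m}{k}$ times a polynomial. Since $\binom{k+m}{k}\le\min\{(m+1)^k,(k+1)^m\}$, the number $m$ takes the place of $n$ in both bounds of [12]. For fixed $\lambda$ and $\Delta$ this is a polynomial-time approximation scheme (PTAS).
- For $\lambda,\Delta\ge2$ and small $\varepsilon$, the exponent of $k$ is optimal up to a constant factor, jointly in the three parameters, under the randomized Gap Exponential Time Hypothesis (Gap-ETH).
- In the same range, $m$ also determines how many demand observations are needed. This lower bound is unconditional.
- The two-period model of [12] without transshipment has a PTAS when $k$ and the cost ratio are fixed.

Several of our tools have precedents. Small certificates were combined with enumeration to handle outliers in [2], and the closest substring scheme of [14] is a relative of our two-period result. The replacement of dimension by the logarithm of a sparsity parameter appears in [3], shifted entropy in [4], and the conversion of mistake bounds into sample bounds in [15]. Margins have been used to reduce the dependence on dimension in scenario optimization [13] and in learning halfspaces [8], where $1/\varepsilon^2$ also governs the running time. Our upper bounds rest on applying the entropy to *layers* of stock, which removes the number of stock points from the estimate. Our lower bounds rest on a voting construction that attains the whole product (1).

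Section 2 sets up the model. Section 3 develops the algorithm and states its optimality. Section 4 treats unknown distributions, Section 5 treats the two-period model, and Section 6 concludes. The lower bounds are proved in the Appendix.

## 2. MOTIVATION AND NOTATION

Ammunition may be kept beside a weapon, at its battery, or in a mobile reserve. Stock held at a higher echelon can reach more weapons, but typically costs more. We ask how much to keep at each place.

Let $J$ be a finite set of *stock points* with unit costs $c_j>0$. A *plan* is a vector $x\in\mathbb R_+^J$. Each scenario $s$ has a finite family of *requirements* $(a,b,h)$, where $a,h\in\mathbb R_+^J$, $a\ne0$ and $b>0$. The plan *serves* $s$ if $ax\ge b$ for all of these requirements. The entries of $h$ are called *caps*. The *risk* of a plan is the probability that it does not serve the realized scenario.

All data are rational. We assume that an integer $\Delta\ge1$, a number $\lambda\ge1$ and a *reserve* $u\in\mathbb R_+^J$ are given, with the following properties.

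**(A1)** For each requirement of $s$ we have $ah\le\Delta b$, and every plan serving $s$ satisfies $\sum_j a_j\min\{x_j,h_j\}\ge b$.

**(A2)** We have $cu\le\lambda$, and $au\ge\max_j a_j/c_j$ for every requirement.

**(A3)** Requirements have polynomial encoding length. Given $x$ and $s$, a violated requirement, if there is one, can be found in polynomial time.

The following is our principal case.

EXAMPLE 1 (networks): There are $n$ demand points (DPs). In scenario $s$, $DP_i$ needs $d_i^s$ units and may draw on a nonempty set $N^s(i)\subseteq J$ of at most $\Delta$ stock points. The dependence of $N^s(i)$ on $s$ allows for interdicted routes. By the max-flow min-cut theorem, all demands can be met if and only if

$$\sum_{j\in N^s(B)}x_j\ \ge\ \sum_{i\in B}d_i^s \tag{2}$$

for every nonempty set $B$ of DPs with positive demand, where $N^s(B)=\bigcup_{i\in B}N^s(i)$.

For inequality (2), let $h_j$ be the total demand of those DPs in $B$ that can draw on $j$. Point $j$ ships at most $\min\{x_j,h_j\}$ to $B$, and each demand is counted in at most $\Delta$ caps. This gives (A1). A minimum cut computation gives (A3). The inequalities on $au$ in (A2) hold whenever

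$$\sum_{j\in N^s(i)}u_j\ \ge\ 1\Big/\min_{j\in N^s(i)}c_j\qquad\text{for all } i,s .$$

In particular, if a depot reaches all DPs, we may take $\lambda$ to be its unit cost divided by $\min_jc_j$. With private stockpiles of cost $C_X$ and a depot of cost $C_Y$, we get $\Delta=2$ and $\lambda=\max\{1,C_Y/C_X\}$. We call this the *two-level network*. The MKP, which has no depot, has $\Delta=1$ and $\lambda=n$.

EXAMPLE 2 (covering programs): Let each scenario be an explicit system $A^sx\ge b^s$ with nonnegative entries and between one and $\Delta$ nonzero coefficients per row. For a row $ax\ge b$ with $b>0$, put $h_j=b/a_j$ if $a_j>0$, and $h_j=0$ otherwise. Then (A1) and (A3) hold, and the cheapest reserve is found by linear programming.

## 3. THE SINGLE PERIOD PROBLEM

Let $S$ be a finite set of scenarios with probabilities $p_s>0$, and let $0<Q\le1$. The problem is

$$\min\{cx:\ x\ge0,\ \ \Pr[x\text{ serves the scenario}]\ge Q\}. \tag{3}$$

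Denote its value by OPT. Let $k$ be the largest number of scenarios whose total probability is at most $1-Q$.

The algorithm has two stages. The first associates a plan with each list of requirements. The second searches through short lists.

### 3.1. Preliminary Stage

Fix a budget $V>0$. A *profile* $\xi$ assigns to each $j\in J$ a step function $\xi_j:[0,\infty)\to[0,1]$ of bounded support. We interpret $\xi_j(t)$ as the fraction of layer $t$ that is stocked at point $j$.

Define a continuously differentiable, piecewise quadratic function $\phi$ on $[0,1]$ by $\phi(0)=\phi'(0)=0$ and

$$\phi''(z)=\Delta/2^l\qquad\text{for } 2^l<1+\Delta z<2^{l+1},\quad l=0,1,\dots$$

Apart from the breakpoints, $1/(z+1/\Delta)\le\phi''(z)\le2/(z+1/\Delta)$. In particular,

$$0\le\phi(z)\le z\phi'(1)\le2z\ln(1+\Delta). \tag{4}$$

For a finite list $\mathcal K$ of requirements, consider the program

$$\min\ \Phi(\xi)=\sum_jc_j\int_0^\infty\phi(\xi_j(t))\,dt \tag{5}$$

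subject to

$$\sum_jc_j\int_0^\infty\xi_j(t)\,dt\le V, \tag{6}$$

$$\sum_ja_j\int_0^{h_j}\xi_j(t)\,dt\ge b,\qquad(a,b,h)\in\mathcal K. \tag{7}$$

The list is *admissible* if this program is feasible. In that case let $\xi$ be an optimal profile, put $\bar x_j=\int_0^\infty\xi_j(t)\,dt$, and define

$$x(\mathcal K)=\Big(1+\frac\varepsilon4\Big)\bar x+\frac{\varepsilon V}{4\lambda}\,u. \tag{8}$$

By (6) and (A2), this plan costs at most $(1+\varepsilon/2)V$.

PROPOSITION 3.1: Admissibility can be tested, and $x(\mathcal K)$ computed, in polynomial time. If a plan $x^*$ of cost at most $V$ serves all the scenarios from which $\mathcal K$ is drawn, then $\mathcal K$ is admissible.

PROOF: For each $j$, the caps $h_j$ occurring in $\mathcal K$ divide $[0,\infty)$ into intervals. Replace $\xi_j$ by its average on each bounded interval, and by zero on the unbounded one. This preserves (6) and (7), and by convexity it does not increase $\Phi$. Hence there are at most $|J||\mathcal K|$ unknown values. Splitting each value according to the pieces of $\phi$ gives a rational convex quadratic program, which is solvable exactly in polynomial time [11].

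For the second assertion, let $\xi_j$ be the indicator of $[0,x_j^*]$ and apply (A1). □

The next proposition is the basis of all our upper bounds.

PROPOSITION 3.2: Start with the empty list, and repeatedly append a requirement that the current plan $x(\mathcal K)$ violates. As long as the list is admissible, it has at most $m$ members.

PROOF: By (4) and (6), every feasible profile satisfies $0\le\Phi\le2V\ln(1+\Delta)$. It therefore suffices to show that each step raises the optimal value of (5) by at least $\varepsilon^2V/(72\lambda)$.

Let $\xi$ and $\xi'$ be the optimal profiles before and after $(a,b,h)$ is appended, and put

$$D(z',z)=\phi(z')-\phi(z)-\phi'(z)(z'-z).$$

The profile $\xi'$ is feasible for the earlier program. The first-order optimality condition at $\xi$ thus gives

$$\Phi(\xi')-\Phi(\xi)\ge\sum_jc_j\int_0^\infty D(\xi_j'(t),\xi_j(t))\,dt. \tag{9}$$

Write $Z=z+1/\Delta$ and $Z'=z'+1/\Delta$. For $0\le\tau\le1$,

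$$\begin{aligned}D(z',z)&\ge Z'\ln(Z'/Z)-Z'+Z\\&\ge\tau Z'-(e^\tau-1)Z\\&\ge\tau(z'-z)-\tau^2(z+1/\Delta).\end{aligned} \tag{10}$$

The first inequality follows from the lower bound on $\phi''$. The second follows by maximizing its right side over real $\tau$. The third uses $e^\tau\le1+\tau+\tau^2$.

Let $\omega=\max_ja_j/c_j$ and $\theta=\varepsilon/12$. In (9), apply (10) with $\tau=\theta a_j/(c_j\omega)$ for $t\le h_j$, and with $\tau=0$ for $t>h_j$. Note that $c_j\tau^2\le\theta^2a_j/\omega$. Let $H=\sum_ja_j\int_0^{h_j}\xi_j(t)\,dt$. The corresponding sum for $\xi'$ is at least $b$, and $ah/\Delta\le b$ by (A1). Hence

$$\Phi(\xi')-\Phi(\xi)\ge\frac\theta\omega\big[b-H-\theta(H+b)\big]=\frac\theta\omega\big[(1-\theta)b-(1+\theta)H\big].$$

Plan (8) violates the new requirement. Since $H\le a\bar x$ and $au\ge\omega$, we have

$$b>(1+3\theta)H+\frac{\varepsilon V}{4\lambda}\,\omega .$$

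Finally, $(1-\theta)(1+3\theta)\ge1+\theta$, because $\theta\le1/3$. Therefore

$$\Phi(\xi')-\Phi(\xi)\ge\theta(1-\theta)\frac{\varepsilon V}{4\lambda}\ge\frac{\varepsilon^2V}{72\lambda}.\qquad\square$$

### 3.2. Main Stage

We build a search tree. A node is a pair $(\mathcal K,F)$, where $\mathcal K$ is an admissible list and $F$ is a set of discarded scenarios of total probability at most $1-Q$. At the root both are empty.

If $x(\mathcal K)$ is feasible for (3), we record it and the node is a leaf. Otherwise some scenario $s\notin F$ is not served by $x(\mathcal K)$. We choose one such scenario and form two children:

1. Add $s$ to $F$.
2. Append to $\mathcal K$ a requirement of $s$ that $x(\mathcal K)$ violates.

A child is omitted if its discarded probability exceeds $1-Q$ or its list is inadmissible.

It remains to choose $V$. If the zero plan is feasible, we return it. Otherwise let $f(s)$ be the least cost of serving $s$ alone, which is computable by (A3) and the ellipsoid method. A sum of plans serves every scenario that one of the summands serves. Thus $f(s)\le\mathrm{OPT}\le|S|f(s)$ for the costliest scenario $s$ served by an optimal plan.

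We run the search for all positive budgets $V=f(s)(1+\varepsilon/4)^l\le2|S|f(s)$, where $s\in S$ and $l=0,1,\dots$, and return the cheapest recorded plan.

### 3.3. Complexity

THEOREM 3.3: Under (A1)–(A3), the algorithm returns a feasible solution of (3) of cost at most $(1+\varepsilon)\mathrm{OPT}$. Its running time is $\binom{k+m}{k}$ times a polynomial in $m$ and the input length.

PROOF: A path from the root has at most $k$ steps of the first kind. By Proposition 3.2 it has at most $m$ steps of the second kind. Each tree therefore has depth at most $k+m$ and at most $\binom{k+m}{k}$ leaves. The number of trees and the work at each node are polynomial.

Let $x^*$ be optimal, and consider a budget with $\mathrm{OPT}\le V\le(1+\varepsilon/4)\mathrm{OPT}$. Follow the path that takes the first child when $x^*$ does not serve $s$, and the second child when it does. The prescribed child is never omitted, by the feasibility of $x^*$ and Proposition 3.1. The path must therefore end at a recorded plan. This plan costs at most $(1+\varepsilon/2)(1+\varepsilon/4)\mathrm{OPT}\le(1+\varepsilon)\mathrm{OPT}$. □

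Suppose that the stock points form a tree and each DP draws on its ancestors. Then no bound on the depth is needed for a PTAS. Let $\lambda$ be the root's cost divided by the least cost. Round the costs up to powers of $1+\varepsilon$, and delete every stock point that has an ancestor of no greater rounded cost. This loses a factor of at most $1+\varepsilon$ and leaves $\Delta\le2+\log_{1+\varepsilon}\lambda$.

We next show that the exponent $m$ has the right order. Randomized Gap-ETH asserts that, for some $\zeta>0$, no randomized $O(2^{\zeta N})$-time algorithm distinguishes satisfiable 3-CNF formulas with $N$ variables and $O(N)$ clauses from those in which at most a $1-\zeta$ fraction of the clauses can be satisfied.

THEOREM 3.4: Assume randomized Gap-ETH. There are constants $\varepsilon_0,\kappa>0$ such that for every $C$ there is an $m_0$ with the following property. Fix integers $\lambda,\Delta\ge2$ and a rational $0<\varepsilon\le\varepsilon_0$ for which $m\ge m_0$. Then no algorithm approximates (3) within $1+\varepsilon$, on networks with parameters $\lambda$ and $\Delta$, in time $O((k+1)^{\kappa m}L^C)$. Here $L$ is the input length and $Q$ is part of the input.

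The proof is in the Appendix. Its instances have equiprobable scenarios, a single depot and no interdiction. For $\Delta=2$ they are two-level networks with one additional DP that is supplied by the depot alone.

## 4. UNKNOWN DEMAND DISTRIBUTIONS

Demand data for military operations are scarce [12]. Suppose now that the distribution is accessible only through independent samples, and that (A1)–(A3) hold throughout its support, which may be infinite.

THEOREM 4.1: Let $V>0$, $0<\alpha<1$ and $0<\delta\le1$ be given, and suppose that some plan of cost at most $V$ has risk at most $\alpha$. From

$$O\!\left(\frac{m\log(2/\delta)}{\alpha\delta^2}\right)$$

samples one can find, with probability at least $2/3$, a plan of cost at most $(1+\varepsilon)V$ and risk at most $(1+\delta)\alpha$. The running time is $(2/\delta)^{O(m)}$ times a polynomial in the length of the data and the sample.

PROOF: Draw $N_1=\lceil40m/(\alpha\delta)\rceil$ samples and put $k_1=\lceil20\alpha N_1\rceil=O(m/\delta)$. Start from the empty list and process the samples in order. Whenever the current plan fails to serve a sample, branch: either skip the sample, or append one of its violated requirements. Then move on to the next sample. Allow only admissible lists and at most $k_1$ skips, and collect all plans encountered.

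A list is determined by the number of skips that precede each of its members. By Proposition 3.2, the collection has at most

$$\sum_{l=0}^m\binom{k_1+l}{l}=\binom{k_1+m+1}{m}=(2/\delta)^{O(m)}$$

plans. All of them cost at most $(1+\varepsilon)V$.

Let $x^*$ be the plan in the hypothesis. Consider the path that skips an unserved sample exactly when $x^*$ also fails to serve it, and ignore for the moment the limit on skips. Its lists are admissible by Proposition 3.1.

Let $G$ be the number of samples that arrive while the current plan has risk above $(1+\delta/2)\alpha$. Conditionally on the past, each such sample lengthens the list with probability at least $\alpha\delta/2$. Hence $(\alpha\delta/2)E[G]\le m$, and $\Pr[G=N_1]\le1/20$. The expected number of skips is at most $\alpha N_1$, so the limit $k_1$ is exceeded with probability at most $1/20$. Thus, with probability at least $9/10$, the collection contains a plan of risk at most $(1+\delta/2)\alpha$.

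Now draw $O(m\log(2/\delta)/(\alpha\delta^2))$ fresh samples, and return the collected plan of least empirical risk. By the multiplicative Chernoff bounds and a union bound, the following two statements hold together with probability at least $9/10$. The good plan has empirical risk below $(1+3\delta/4)\alpha$. Every collected plan of risk above $(1+\delta)\alpha$ has empirical risk above that level. The theorem follows. □

THEOREM 4.2: There is a constant $\varepsilon_0>0$ such that, for all integers $\lambda,\Delta\ge2$, all $0<\varepsilon\le\varepsilon_0$ and all $0<\alpha\le1/8$, the following holds. On some network with parameters $\lambda$ and $\Delta$, any method that achieves the cost and risk guarantee of Theorem 4.1 with $\delta=1$ needs $\Omega(m/\alpha)$ samples, regardless of its running time.

The proof is in the Appendix.

## 5. THE TWO-PERIOD MODEL

In the model of [12], the stockpiles $x\in\mathbb R_+^n$ and the depot stock $Y$ are bought in advance. The first-day demand $D^1$ must be met from the stockpiles. After its realization $d^s$, $s\in S^1$, the depot sends shipments $y^s$. These must make up any first-day shortage and provide for the still unknown second-day demand $D^2$. To forbid transshipment is to require $y^s\ge0$. With divisible supplies and $Q_1,Q_2>0$, the problem is

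$$\min\ C_X\sum_ix_i+C_YY \tag{11}$$

subject to

$$\Pr[D^1\le x]\ge Q_1, \tag{12}$$

$$\Pr[d^s+D^2\le x+y^s\mid s]\ge Q_2,\qquad s\in S^1, \tag{13}$$

$$\sum_iy_i^s\le Y,\quad x\ge0,\quad y^s\ge0,\qquad s\in S^1. \tag{14}$$

Let $k$ be the largest number of scenarios that any one of these chance constraints may discard. Define $m$ by (1), with $\Delta=2$ and $\lambda=\max\{1,C_Y/C_X\}$.

THEOREM 5.1: A feasible solution of (11)–(14) of cost at most $1+\varepsilon$ times the optimum can be found in time $\binom{n+k}{k}^{m+2}$ times a polynomial in $m$ and the input length. In particular, the problem has a PTAS for fixed $k$ and fixed $C_Y/C_X$.

PROOF: Put $P=\binom{n+k}{k}$. For each chance constraint we first list at most $P$ vectors, such that an inventory covers the demand with the required probability if and only if it dominates one of them. We use a variant of the prefix enumeration of [12].

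Take any nonnegative integers $k_1,\dots,k_n$ with sum at most $k$. For $i=1,\dots,n$, remove the $k_i$ remaining scenarios with the largest $i$th demand. If enough probability remains, list the componentwise maximum of the remaining scenarios. Every inventory $z$ that meets the constraint dominates a listed vector: let $k_i$ be the number of remaining scenarios whose $i$th demand exceeds $z_i$.

Let $E^0$ be the list for $D^1$, and let $E^s$ be the list for $D^2$ given $s$. Try every $z^0\in E^0$, and write $x=z^0+x'$ with $x'\ge0$. Shipments satisfying (13) and (14) exist if and only if, for each $s$, the plan $(x',Y)$ serves in the two-level network at least one of the demand vectors

$$(d^s+z-z^0)^+,\qquad z\in E^s. \tag{15}$$

Let $R$ be the maximum over $s$ of the least total demand of a vector in (15). The least cost of $(x',Y)$ lies between $\min\{C_X,C_Y\}R$ and $C_YR$. If $R=0$, take $(x',Y)=0$. Otherwise try all budgets $V$ on a grid of ratio $1+\varepsilon/4$ that covers this interval.

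For each budget, start from the empty list. If, for some $s$, the current plan serves none of the vectors (15), choose one such $s$. Create a child for each $z\in E^s$ by appending a violated requirement of the corresponding vector, and omit inadmissible children. If there is no such $s$, record the plan. By Proposition 3.2 the tree has at most $P^m$ leaves, and each node takes time $P$ times a polynomial.

Consider the right $z^0$ and $V$. An optimal plan serves one of the vectors (15) for every $s$. By Proposition 3.1, the path that always chooses such a vector stays admissible, so it ends at a recorded plan. The cost bound follows as in Theorem 3.3. □

The bound on the cost ratio cannot be dropped, even for $k=1$. Given a graph on the $n$ DPs, let $C_X=1$, $C_Y=n$, $Q_1=1$ and $Q_2=1/2$. For each edge, take a first-day scenario with zero demand, followed by a unit demand at a uniformly chosen endpoint. A plan is feasible if and only if $\{i:x_i\ge1-Y\}$ is a vertex cover, so the optimum equals the vertex cover number. This number has no PTAS unless P = NP [9]. With free transshipment, by contrast, the model is polynomially solvable for every fixed $k$ [12].

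## 6. SUMMARY AND CONCLUSIONS

With free transshipment, the optimal deployment depends only on which of the two unit costs is larger [12]. Without it, the price of a reserve controls how hard a good deployment is to find. The quantity $\lambda\log(1+\Delta)/\varepsilon^2$ gives the order of the exponent in the running time, under randomized Gap-ETH, and the order of the sample size at a fixed risk level. Neither depends on the number of demand points.

These are worst-case results, and we have not tried to optimize the constants. They bring no gain for the MKP itself, where $\lambda=n$. Our lower bounds concern the single-period problem, and the best exponent for the two-period model remains open. Indivisible supplies are another natural subject for further work.

## APPENDIX

Both lower bounds use the same network. Put

$$\Lambda=\lfloor\lambda/2\rfloor,\qquad w=1+\lfloor\log_2(\Delta-1)\rfloor,\qquad\gamma=150\varepsilon,\qquad K=\left\lfloor\frac{\Lambda w}{640\gamma^2}\right\rfloor .$$

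If the absolute constant $\varepsilon_0$ is small enough, then $\gamma\le1/6$, $K=\Theta(m)$ and $K\ge2\lceil\Lambda/\varepsilon\rceil$.

The network consists of a depot of unit cost $2\Lambda$ and a number of *sites*. A site has $2^w$ stock points $j\in\{0,1\}^w$, each of unit cost 1. It also has $2w$ DPs $(q,\sigma)$, where $q\in\{1,\dots,w\}$ is a *coordinate* and $\sigma\in\{0,1\}$. The DP $(q,\sigma)$ draws on the depot and on the stock points of its own site with $j_q=\sigma$. It thus has $2^{w-1}+1\le\Delta$ suppliers. One unit at the depot is a reserve of cost at most $\lambda$. We write $Y$ for the depot stock.

LEMMA A1: Let $\sigma_1,\dots,\sigma_\ell$ be independent fair bits, where $1\le\ell\le1/(16\gamma^2)$. One unit can be split between the labels 0 and 1, as a function of these bits, so that for each $v$ the expected share of label $\sigma_v$ is exactly $1/2+\gamma$.

PROOF: Give the unit to the majority label, and split it evenly in case of a tie. By symmetry the expected share is $1/2+E|Z|/(2\ell)$, where $Z$ is a sum of $\ell$ independent signs. By Hölder's inequality,

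$$E|Z|\ge(EZ^2)^{3/2}/(EZ^4)^{1/2}\ge\sqrt{\ell/3}.$$

The expected share is therefore at least $1/2+1/(4\sqrt\ell)\ge1/2+\gamma$. Mixing with the even split gives equality. □

In each construction, $K$ independent random scenarios will be *designated*. Each has at most one unit demand per site. A designated scenario with demand at $(q,\sigma)$ is said to *vote* for $\sigma$ in coordinate $q$ of that site. It votes in any given coordinate of any given site with probability $1/(\Lambda w)$, and its votes are independent fair bits.

Call a coordinate of a site *crowded* if it has more than $1/(16\gamma^2)$ voters. Given that a scenario votes in a coordinate, crowding requires at least $1/(32\gamma^2)$ other voters. By Markov's inequality, this has probability at most

$$32\gamma^2K/(\Lambda w)\le1/20. \tag{16}$$

The *voting plan* is defined as follows. In each coordinate, split a unit between the two labels by Lemma A1. Use the even split if the coordinate is crowded or has no voters. Place at stock point $j$ the product over $q$ of the shares of the labels $j_q$. Each site then holds one unit, and the local stock available to $(q,\sigma)$ equals the share of $\sigma$ in coordinate $q$.

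PROOF OF THEOREM 4.2: Take $M$ sites, where $M\to\infty$ with all other parameters fixed. In a *random scenario*, each site independently has, with probability $1/\Lambda$, a unit demand at a uniformly chosen DP. Draw $K$ independent random scenarios and designate them. The unknown distribution gives each of them probability $8\alpha/K$, and gives the remaining probability to the zero demand.

By Lemma A1 and (16), the voting plan leaves a designated scenario with an expected shortage of at most $(1/2-0.95\gamma)/\Lambda$ per site. The sites are independent. Hence, with probability $1-o(1)$, the depot stock $Y=(1/2-0.9\gamma)M/\Lambda$ suffices for all $K$ scenarios. In that event there is a plan of risk zero and cost

$$V=M+2\Lambda Y=2M(1-0.9\gamma).$$

Now fix any plan of cost at most $(1+\varepsilon)V\le2M(1-0.8\gamma)$, with total site stock $X$ and depot stock $Y$. Each stock point reaches half the DPs of its site. The shortage of a fresh random scenario is therefore a sum of $M$ independent variables in $[0,1]$, with mean at least

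$$(M-X/2)/\Lambda\ \ge\ Y+0.8\gamma M/\Lambda .$$

By Hoeffding's inequality, the plan serves this scenario with probability $o(1)$, uniformly over all such plans.

Suppose that a method takes at most $K/(160\alpha)$ samples. It sees at most $K/20$ designated scenarios in expectation, so with probability at least $9/10$ it sees at most $K/2$. The unseen scenarios are independent of its output. If the output meets the cost bound, then except with probability $o(1)$ it serves none of them, and its risk is at least $4\alpha$.

Thus the method fails with probability at least $9/10-o(1)$, while the hypothesis of Theorem 4.1 holds with probability $1-o(1)$. For large $M$, some distribution satisfies the hypothesis and makes the method fail with probability greater than $1/3$. □

PROOF OF THEOREM 3.4: We use the following result of Chalermsook et al. [6]. Under randomized Gap-ETH there is a $\rho>0$ such that, for every sufficiently large fixed $K$, no randomized $O(\nu^{\rho K})$-time algorithm distinguishes $\nu$-vertex graphs with a clique of size $K$ from those with no clique of size at least $K/2$.

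Let a graph on $\nu$ vertices be given. Below, $\nu\to\infty$ with $\lambda,\Delta,\varepsilon$ fixed.

*Construction.* Put $r=2\lceil(\log_2\nu)/\varepsilon\rceil$ and $W=r\nu$. Arrange *blocks* of $\nu$ sites in an array with $r$ rows and $\Lambda$ columns. Add one DP that is supplied only by the depot.

We specify a scenario by its site demands, of total $T$, and a *target* $\tau$. The extra DP is given the demand $W-T+\tau$, which will always be nonnegative. The *coverage* of a scenario is the largest amount of its site demand that can be met from site stock. A plan serves the scenario if and only if

$$\text{coverage}\ \ge\ \tau-(Y-W). \tag{17}$$

For each vertex $v$ and each row, choose a uniformly random block of that row and a uniformly random coordinate $q$. At each site of that block choose a fair bit $\sigma$. All choices are independent. Call $(q,\sigma)$ a *positive* DP of $v$, and $(q,1-\sigma)$ a *negative* DP of $v$. There are three types of scenarios.

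1. *Vertex scenarios.* For each $v$, put unit demands at the positive DPs of $v$. The target is $(1/2+0.8\gamma)W$.
2. *Conflict scenarios.* For each ordered pair $(v,v')$ of distinct nonadjacent vertices, put unit demands at the negative DPs of $v$ in odd rows and at those of $v'$ in even rows. The target is $(1/2-0.6\gamma)W$.
3. *Column scenarios.* For each column and each subset $\mathcal B$ of its blocks, put unit demands at both $(1,0)$ and $(1,1)$ in every site of $\mathcal B$. The target is $\nu|\mathcal B|$.

Include each vertex scenario once and every other scenario $\nu$ times. Make all scenarios equiprobable, and choose $Q$ so that $k=\nu-K$. A plan is then feasible if and only if it serves all conflict scenarios, all column scenarios, and at least $K$ vertex scenarios. Since $2^r\le4\nu^{2/\varepsilon}$, the input length is $L=O(\nu^{3/\varepsilon})$.

*A large clique gives a cheap plan.* Fix a clique of size $K$ and designate its vertex scenarios. Take the voting plan with $Y=W$. Its cost is $3\Lambda W$, and it meets every column target exactly.

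Condition on the chosen blocks and coordinates. The expected share at a positive DP of $v$ is $1/2+\gamma$ if $v$ is in the clique and the coordinate is not crowded. Otherwise it is $1/2$. Shares at different sites are independent. By Hoeffding's inequality, with probability $1-o(1)$ the average of these shares is within $\gamma/20$ of its expectation for every vertex and every row.

The rows are independent as well. By (16), with probability $1-o(1)$ each clique vertex meets a crowded coordinate in at most $r/10$ rows.

Each clique vertex therefore has coverage at least $(1/2+0.85\gamma)W$. A conflict scenario involves at most one clique vertex, in half of the rows, so its coverage is at least $(1/2-0.55\gamma)W$. By (17) the plan is feasible. Thus $\mathrm{OPT}\le3\Lambda W$ with probability $1-o(1)$.

*A cheap plan gives a large clique.* Put $t=\lceil\Lambda/\varepsilon\rceil$. For a vector $e$ indexed by the blocks, let $e(v)$ be the sum of its entries over the $r$ blocks of $v$. We claim that, with probability $1-o(1)$:

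$(*)$ For every $e$ with entries in $[0,1]$ and sum at most $3\varepsilon\Lambda r$, fewer than $t$ vertices have $e(v)\ge24\varepsilon r$.

For a set $U$ of $t$ vertices, $\sum_{v\in U}e(v)$ is a linear function of $e$ with nonnegative coefficients. It therefore suffices to bound this sum when $e$ is the indicator of $\lceil3\varepsilon\Lambda r\rceil\le4\varepsilon\Lambda r$ blocks. For fixed $U$ and $e$, it is a sum of independent indicators with mean at most $4\varepsilon rt$. By the Chernoff bound, it reaches $24\varepsilon rt$ with probability at most $2^{-24\varepsilon rt}$. There are at most $\nu^t2^{\Lambda r}\le2^{2\varepsilon rt}$ choices of $U$ and $e$. This proves the claim.

Assume $(*)$, and take a feasible plan of cost at most $3(1+\varepsilon)\Lambda W$. Let $X_\beta$ be its stock in block $\beta$, and put $y=Y-W$. Apply (17) to the column scenario formed by the blocks with $X_\beta<\nu$. This shows that $\sum(\nu-X_\beta)^+\le y$ within each column, and in particular that $y\ge0$. Therefore

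$$3\varepsilon\Lambda W\ \ge\ \sum_\beta(X_\beta-\nu)+2\Lambda y\ \ge\ \sum_\beta(X_\beta-\nu)^++\Lambda y .$$

It follows that $y\le3\varepsilon W$, and that $(*)$ applies to $e_\beta=\min\{1,(X_\beta/\nu-1)^+\}$.

Suppose that the scenarios of two nonadjacent vertices $v,v'$ are served. Together with the conflict scenarios $(v,v')$ and $(v',v)$, they use each positive and each negative DP of $v$ once, and likewise for $v'$. At any site, the positive and negative DPs of a vertex draw on complementary sets of local stock points. Their combined contribution to the four coverages in block $\beta$ is thus at most $\min\{2\nu,X_\beta\}\le\nu(1+e_\beta)$. Adding the four inequalities (17) gives

$$2W+\nu\big(e(v)+e(v')\big)\ \ge\ 2W+0.4\gamma W-4y\ \ge\ 2W+48\varepsilon W .$$

Hence $e(v)+e(v')\ge48\varepsilon r$. The served vertices with $e(v)<24\varepsilon r$ consequently form a clique. By $(*)$, there are more than $K-t\ge K/2$ of them.

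*Conclusion.* A $(1+\varepsilon)$-approximation of (3) distinguishes the two classes of graphs with probability $1-o(1)$. If it runs in time $O((k+1)^{\kappa m}L^C)$, the whole procedure takes time $\nu^{\kappa m+O((C+1)/\varepsilon)}$. Recall that $K=\Theta(m)$ and $1/\varepsilon\le\sqrt m$. For a sufficiently small $\kappa$, independent of $C$, and for $m\ge m_0(C)$, the exponent is less than $\rho K$. This contradicts the result of [6]. □
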